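# Optimal accuracy of the autoregression bootstrap for kernel smoothers in nonlinear time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franke, Kreiss and Mammen proved that the autoregression bootstrap consistently estimates the laws of kernel estimates of the conditional mean and variance of a first order autoregression. We find the exact order of its error at a fixed point, for bandwidths of order $T^{-1/5}$. We assume Hölder smoothness $s>2$, a drift condition, and a smooth positive innovation density with all moments. With pilot estimates tuned to $s$, using higher order kernels if $s\ge4$, the Kolmogorov error has order $T^{-(s-2)/(2s+1)}$. This is the minimax rate among all estimates of these laws. If $s>11/3$ and the conditional mean has nonzero slope at the point, the regression and wild bootstraps for the mean, with the same pilot, have the larger order $T^{-1/5}$.

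## 1 Introduction

Inference on a nonlinear time series often rests on a bootstrap approximation to the law of a kernel smoother. We ask how accurate such an approximation can be. Let $X_0,\dots,X_T$ be stationary observations from

$$X_t=m(X_{t-1})+\sigma(X_{t-1})\varepsilon_t. \tag{1.1}$$

Put $K_h=h^{-1}K(\cdot/h)$, $v(y)=(1,y,y^2)$ and

$$\hat S_{K,h}(u)=\frac1T\sum_{t=0}^{T-1}K_h(u-X_t)v(X_{t+1}),\qquad \Psi(y_0,y_1,y_2)=\Big(\frac{y_1}{y_0},\ \frac{y_2}{y_0}-\frac{y_1^2}{y_0^2}\Big).$$

The Nadaraya–Watson estimates are $(\hat m_h,\hat\sigma_h^2)=\Psi(\hat S_{K,h})$. Fix $x\in\mathbb R$. Let $\mathcal L_1$ and $\mathcal L_2$ be the laws of $\sqrt{Th}\{\hat m_h(x)-m(x)\}$ and $\sqrt{Th}\{\hat\sigma_h^2(x)-\sigma^2(x)\}$.

Franke, Kreiss and Mammen (1997), henceforth FKM, study three resampling schemes. The *autoregression bootstrap* simulates the fitted process. The *regression bootstrap* and the *wild bootstrap* keep the observed series as a fixed design. The main theorem of FKM says that, under a contraction condition, the Kolmogorov error of the first scheme is $o_P(1)$. They reach the same conclusion for the other two.

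Franke, Kreiss, Mammen and Neumann (2002) proved geometric ergodicity of the bootstrap process and consistency of uniform bands. Further consistency results concern volatility estimates (Franke, Neumann and Stockis, 2004), functional data (Krebs and Franke, 2018) and prediction (Politis and Wu, 2023). Neumann and Kreiss (1998) justified fixed design resampling by a strong approximation. Horowitz (2003) obtained refinements for a Markov bootstrap, but for root-$T$ consistent statistics. We know of no result on the exact order of the error in the theorem of FKM.

The closest rates concern independent data. For the wild bootstrap, Cao-Abad (1991) obtained the bound $T^{-2/9}$ given the design and $T^{-1/5}$ unconditionally. See also Härdle and Marron (1991) on the pilot bandwidth, Cao-Abad and González-Manteiga (1993) on resampling a smoothed design, and Hall (1992) on Edgeworth expansions.

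We show that, for $h\asymp T^{-1/5}$ and every smoothness $s>2$, the suitably tuned autoregression bootstrap has error of exact order

$$\rho_T=T^{-(s-2)/(2s+1)},$$

and that no method has a better minimax rate. For $s>12$ this is smaller than the Berry–Esseen order $(Th)^{-1/2}$, and the exponent tends to $1/2$ as $s$ grows. For $s>11/3$ and $m'(x)\ne0$, both fixed design estimates of $\mathcal L_1$ remain at $T^{-1/5}$. Simulating the dynamics then gains a power of $T$.

No contraction is needed. However, our smoothness and moment assumptions are stronger than those of FKM, and the tuning uses $s$.

Section 2 describes the schemes, Section 3 states the theorems and Section 4 gives examples. Section 5 treats the pilot estimates. Section 6 completes the proofs.

## 2 How to Resample

Fix $s>2$ and $M\ge1$. We make the following assumptions.

(**A1**) The $\varepsilon_t$ are i.i.d., independent of $X_0$, with mean 0, variance 1 and all moments finite. Their density $f$ is positive, and $\log f$ has derivatives of all orders, each of at most polynomial growth.

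(**A2**) $\sigma\ge1/M$ and $|m(0)|,\sigma(0)\le M$. With $k=\lceil s\rceil-1$, the derivatives of $m$ and $\sigma$ of orders $1,\dots,k$ are bounded by $M$. Those of order $k$ are Hölder continuous with exponent $s-k$ and constant $M$.

(**A3**) $E|m(u)+\sigma(u)\varepsilon_1|\le(1-1/M)|u|+M$ for all $u$.

The density $f$ is held fixed, and $\Theta(s,M)$ is the set of pairs $(m,\sigma)$ satisfying (A2) and (A3). We write $q(u,y)$ for the transition density and $p$ for the stationary density, which exists by Lemma 5.1.

### 2.1 Autoregression Bootstrap

Take a pilot kernel $L$ with bandwidth $g$, and let

$$D=\big\{u:\ |u|\le T,\ \#\{t<T:|X_t-u|\le g\}\ge g^{-2}\big\}.$$

Set $(\tilde m,\tilde\sigma^2)=\Psi(\hat S_{L,g})$ on $D$ and $(\tilde m,\tilde\sigma^2)=(0,1)$ elsewhere. With a kernel $H$ and a bandwidth $b$, put

$$\hat\varepsilon_t=\frac{X_t-\tilde m(X_{t-1})}{\tilde\sigma(X_{t-1})},\qquad \hat f(z)=\frac1T\sum_{t:\,X_{t-1}\in D}H_b(z-\hat\varepsilon_t).$$

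Normalize the positive part of $\hat f$ to a probability density, and standardize it to mean 0 and variance 1. Call the result $f^*$. Draw $\varepsilon_t^*$ independently from $f^*$ and generate

$$X_0^*=X_0,\qquad X_t^*=\tilde m(X_{t-1}^*)+\tilde\sigma(X_{t-1}^*)\varepsilon_t^*.$$

Compute $\hat m_h^*$ and $\hat\sigma_h^{*2}$ from this series. Let $\mathcal L_1^*$ and $\mathcal L_2^*$ be the conditional laws of $\sqrt{Th}\{\hat m_h^*(x)-\tilde m(x)\}$ and $\sqrt{Th}\{\hat\sigma_h^{*2}(x)-\tilde\sigma^2(x)\}$. An undefined quantity, such as a ratio with denominator zero, may be given any fixed value.

This is the scheme of FKM with three adjustments. The set $D$ replaces their deterministic interval, the innovations are rescaled to variance 1, and $L$ and $H$ may have higher order.

### 2.2 Regression Bootstrap

Put $X_t^*=\tilde m(X_{t-1})+\tilde\sigma(X_{t-1})\varepsilon_t^*$ and compute $\hat m_h^*$ from the pairs $(X_{t-1},X_t^*)$. The resulting estimate of $\mathcal L_1$ is $\mathcal L_{RB}$, the conditional law of $\sqrt{Th}\{\hat m_h^*(x)-\tilde m(x)\}$.

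### 2.3 Wild Bootstrap

Use instead $X_t^*=\tilde m(X_{t-1})+\{X_t-\hat m_h(X_{t-1})\}\eta_t$. The $\eta_t$ are i.i.d., independent of the data, with mean 0, variance 1 and finite third absolute moment. This gives $\mathcal L_{WB}$.

## 3 How Well the Bootstrap Works

The kernels and bandwidths are chosen as follows.

(**B1**) $K$ is a symmetric, continuously differentiable probability density vanishing outside $[-1,1]$, and $Th^5\to B^2$ with $0<B<\infty$.

(**B2**) $L$ and $H$ are three times continuously differentiable, vanish outside $[-1,1]$ and integrate to 1. Their moments of orders $1,\dots,\ell-1$ vanish, for an integer $\ell\ge2$ with $\ell>s-2$.

(**B3**) $g=T^{-1/(2s+1)}$ and $b=g^\alpha$, where $(s-2)/\ell<\alpha<1$.

For $s<4$, both $L$ and $H$ can be symmetric probability densities. Let $d_K$ be the Kolmogorov distance and $c_K=\int w^2K(w)\,dw$.

**Theorem 1:** *Assume (A1)–(A3) and (B1)–(B3). For $j=1,2$,*

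$$\rho_T^{-1}d_K(\mathcal L_j^*,\mathcal L_j)=\frac{Bc_K\|L''\|_2}{2\sqrt{2\pi}\,\|K\|_2}\,|\xi_{j,T}+c_{j,T}|+o_P(1),$$

*where $\xi_{j,T}\Rightarrow\mathcal N(0,1)$ and $c_{j,T}$ is bounded and nonrandom. This remains true if $(m,\sigma)$ varies with $T$ in $\Theta(s,M)$. In particular,*

$$\lim_{A\to\infty}\limsup_{T\to\infty}\ \sup_{\Theta(s,M)}P\{d_K(\mathcal L_j^*,\mathcal L_j)>A\rho_T\}=0.$$

The rate cannot be improved, even locally and with $f$ known.

**Theorem 2:** *Assume (A1) and (B1), and fix $(m,\sigma)\in\Theta(s,M)$ and $j\in\{1,2\}$. There are $c>0$ and $(m_T,\sigma_T)\in\Theta(s,M+1)$, converging uniformly to $(m,\sigma)$, with the following property. For large $T$, every estimate $\hat{\mathcal L}$ based on $X_0,\dots,X_T$ satisfies*

$$P\{d_K(\hat{\mathcal L},\mathcal L_j)\ge c\rho_T\}\ge1/4$$

*when the true model is at least one of $(m,\sigma)$ and $(m_T,\sigma_T)$.*

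We have $\rho_T=o(T^{-1/5})$ exactly when $s>11/3$. In this range the fixed design schemes miss the optimal rate wherever $m'(x)\ne0$.

**Theorem 3:** *Assume (A1)–(A3) and (B1)–(B3), with $s>11/3$ and $(m,\sigma)$ fixed. For $\mathcal L^\circ=\mathcal L_{RB}$ and for $\mathcal L^\circ=\mathcal L_{WB}$,*

$$h^{-1}d_K(\mathcal L^\circ,\mathcal L_1)\ \Rightarrow\ \frac{|m'(x)|}{\sqrt{2\pi}\,\sigma(x)}\left(\frac{\int w^2K^2(w)\,dw}{\int K^2(w)\,dw}\right)^{1/2}|\xi|,\qquad \xi\sim\mathcal N(0,1).$$

**Remark.** As in FKM, the target is the unconditional law. A fixed design scheme reproduces the accidental asymmetry of the observations around $x$, which shifts its law by an amount of order $h$. The autoregression bootstrap averages over this asymmetry.

## 4 Examples

FKM simulate three models with standard normal innovations:

$$(m(u),\sigma^2(u))=(4\sin u,\ 1),\qquad(0,\ 1+0.8u^2),\qquad(0.9u,\ 0.5+0.25u^2).$$

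Their theorem assumes $\operatorname{Lip}(m)+\operatorname{Lip}(\sigma)E|\varepsilon_1|<1$, which fails in the first and third model. The limits of $E|m(u)+\sigma(u)\varepsilon_1|/|u|$ as $|u|\to\infty$ are $0$, about $0.71$ and about $0.91$. Hence, for every $s$, all three models belong to some $\Theta(s,M)$. Tuning to $s=4$, $7$ or $17$ gives the errors $T^{-2/9}$, $T^{-1/3}$ or $T^{-3/7}$.

## 5 Auxiliary Results: Convergence of the Pilot Estimates

The assumptions of Theorem 1 are now in force. Constants $c,C>0$ do not depend on $T$ or on $(m,\sigma)\in\Theta(s,M)$, which may vary with $T$. Put

$$n=Th,\qquad N=\lceil\log^2T\rceil,\qquad\lambda=(Tg^3)^{-1},\qquad\delta=b^\ell+g^{s-1}/b.$$

Then $\rho_T=g^{s-2}=(Tg^5)^{-1/2}$, $\sqrt\lambda=g^{s-1}$, $h=o(g)$ and $n^{-1/2}\asymp h^2$. By (B3),

$$T^{-1/2}+g^\ell+\sqrt\lambda+h\rho_T\le C\delta,\qquad\delta\le CT^{-c}\rho_T. \tag{5.1}$$

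We write $a_T\prec b_T$, or $a_T=O_\prec(b_T)$, if for every $\epsilon>0$ we have $|a_T|\le T^\epsilon b_T$ for large $T$. For random $a_T$ this is required with probability tending to 1. For functions it is required simultaneously for all arguments in the stated range. A number is *negligible* if it is $O(T^{-A})$ for every $A$. An event is negligible if its probability is.

Since all moments are finite, there is $\Lambda\prec1$ with $\max_{t\le T}|\varepsilon_t|\le\Lambda$ outside a negligible event. Summands that grow polynomially in an innovation will be truncated at this level. This changes sums on negligible events and moments by negligible amounts.

The first lemma adapts the argument of Hairer and Mattingly (2011).

**Lemma 5.1:** *Let $Y_t$ be a Markov chain with $E|Y_0|\le T$. Suppose that its transition density $\tilde q$ is at most $C$, is at least $c_R>0$ on each fixed square $[-R,R]^2$ for large $T$, and satisfies $\int|y|\tilde q(u,y)dy\le(1-c)|u|+C$.*

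*(i) There is a unique stationary density. It has bounded first moment and is bounded below on compact sets. For $t\ge N$, the law of $Y_t$ is at negligible total variation distance from it.*

*(ii) There are variables $Y_t'$, equal to $Y_t$ for all $t\le T$ outside a negligible event, such that subfamilies with index sets more than $N$ apart are independent.*

*(iii) Let $\phi_t$ be functions of at most three consecutive variables starting at $Y_t$, with $|\phi_t|\le A$ and $\sum_tE\phi_t^2\le V$. Outside an event that is negligible uniformly in these functions,*

$$\Big|\sum_{t<T}(\phi_t-E\phi_t)\Big|\le(\log T)^5(\sqrt V+A).$$

**Proof:** Take $R=4C/c$. For $|u|\le R$ we have $\tilde q(u,\cdot)\ge a1_{[0,1]}$ with fixed $a>0$. Hence the chain can be generated by i.i.d. random maps which, with probability $a$, send all of $[-R,R]$ to one point. Put

$$d(u,u')=1\{u\ne u'\}\Big(1+\frac a{4C}(|u|+|u'|)\Big).$$

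One step contracts $d$ in expectation by a fixed factor below 1. If $|u|+|u'|>R$, the drift inequality reduces $|u|+|u'|$ in expectation by the factor $1-c/2$. Otherwise the new expectation of $d$ is at most $1-a/2+\frac a{4C}(1-c)(|u|+|u'|)$.

The transition operator is therefore a contraction in the associated weighted total variation metric. Moreover, two chains driven by the same maps differ after $k$ steps with probability at most $C(1+|u|+|u'|)e^{-ck}$. Together with the drift inequality and the lower bound on $\tilde q$, this proves (i).

For (ii), let $Y_t'=Y_t$ if $t\le N$. Otherwise, apply the last $N$ maps to the starting point 0. For (iii), replace $Y$ by $Y'$, split the sum into $N+3$ sums of independent terms, and apply Bernstein's inequality to each. ∎

Part (iii) applies simultaneously to polynomially many sums. This suffices for all suprema below. Indeed, the smooth summands have Lipschitz constants at most $T^C$, and intervals can be enclosed between intervals with endpoints on a polynomially fine grid.

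**Lemma 5.2:** *Let $h\le a\le2g$, and let $\phi=\phi_T$ satisfy $|\phi(u,y)|\le C(1+y^2)1\{|u-x|\le a\}$. Then*

$$(Ta)^{-1/2}\sum_{t<T}\{\phi(X_t,X_{t+1})-E\phi(X_0,X_1)\}$$

*has variance $a^{-1}E\phi^2(X_0,X_1)+O_\prec(a)$. If this is bounded away from zero, the standardized sum converges in law to $\mathcal N(0,1)$.*

**Proof:** Truncate and use Lemma 5.1(ii). Visits to $[x-a,x+a]$ at two given distinct times have probability at most $Ca^2$. This gives the variance. For fixed $k\ge3$, only $O(TN^{k-1})$ joint cumulants of order $k$ are nonzero, and each is $O_\prec(a)$. The $k$th cumulant of the normalized sum is thus $O_\prec((Ta)^{1-k/2})$, which tends to zero. ∎

The quality of the pilot in the tails is described by

$$\gamma(u)=\min\{1,\sqrt{\lambda/p(u)}\}\quad(|u|\le T),\qquad\gamma(u)=1\quad(|u|>T).$$

**Lemma 5.3:** *The density $f$ and its derivatives decay faster than every power. For $i\ge0$ and $0<\epsilon<1$,*

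$$|f^{(i)}|\le C_{i,\epsilon}f^{1-\epsilon},\qquad|p^{(i)}|\le C_{i,\epsilon}\,p^{1-\epsilon}. \tag{5.2}$$

*Further, $(p(u')+\lambda)/(p(u)+\lambda)\to1$ uniformly in $|u-u'|\le2g$, and $\int\gamma p\prec\sqrt\lambda$.*

**Proof:** By (A1), $f\ge f(z)/2$ on an interval of length $c(1+|z|)^{-C}$ around $z$. Finiteness of all moments then forces rapid decay. Each $f^{(i)}/f$ grows at most polynomially, which gives the remaining claims on $f$.

It follows that $|\partial_y^iq|\le Cq^{1-\epsilon}$. Jensen's inequality and $p(y)=\int q(u,y)p(u)du$ give the bound for $p$. Thus $(p+\lambda)^\epsilon$ is Lipschitz, while $g=o(\lambda^\epsilon)$ for small $\epsilon$. This proves the claim on ratios.

Finally, $\int|u|p(u)du\le C$ gives $\int_{|u|>T}p\le C/T$. By Cauchy–Schwarz it also gives $\int_{-T}^T\sqrt p\le C\sqrt{\log T}$. ∎

Let $D_-=\{|u|\le T:p(u)\ge\lambda\}$ and $D_+=\{|u|\le T:p(u)\ge\lambda/4\}$. Note that $\gamma=1$ outside $D_-$.

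**Lemma 5.4:** *With probability tending to 1, $D_-\subset D\subset D_+$. There are nonrandom functions $m_g,\sigma_g$ on $D_+$ such that*

$$\frac{|m_g-m|+|\sigma_g-\sigma|}\sigma\prec\delta\ \text{ on }D_+,\qquad\frac{|\tilde m-m_g|+|\tilde\sigma-\sigma_g|}\sigma\prec g\gamma\ \text{ on }D.$$

**Proof:** By Lemmas 5.1(iii) and 5.3, the count defining $D$ equals $Tg\{2p(u)+o_P(1)(p(u)+\lambda)\}$ uniformly in $|u|\le T$. Its threshold is $Tg\lambda$, so the inclusions follow.

For $u\in D_+$ put

$$A(u)=\frac1{Tp(u)}\sum_tL_g(u-X_t)\,v\Big(\frac{X_{t+1}-m(u)}{\sigma(u)}\Big).$$

On $D$ we have $\Psi(A)=((\tilde m-m)/\sigma,\ \tilde\sigma^2/\sigma^2)$. The conditional mean of the factor $v(\cdot)$ given $X_t=u'$ equals $(1,0,1)$ at $u'=u$. As a function of $u'$, it has bounded Hölder norm of order $s$ on $[u-g,u+g]$. On that interval each derivative of $p/p(u)$ is $O_\prec(1)$, by Lemma 5.3. Taylor's formula and (B2) give

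$$EA(u)=(1,0,1)+O_\prec(g^{\min(s,\ell)}).$$

Lemma 5.1(iii) gives $|A(u)-EA(u)|\prec(Tgp(u))^{-1/2}\le2g\gamma(u)$. Define $m_g,\sigma_g$ by $\Psi(EA)=((m_g-m)/\sigma,\ \sigma_g^2/\sigma^2)$, and use that $\Psi$ is smooth near $(1,0,1)$. ∎

We also need derivatives near $x$. Put

$$S=p\cdot(1,m,m^2+\sigma^2),\qquad e=\hat S_{L,g}-S,\qquad d_1=\tilde m-m,\qquad d_2=\tilde\sigma^2-\sigma^2.$$

**Lemma 5.5:** *On $[x-1,x+1]$ we have $|Ee''|\le C\rho_T$, $|e''|\prec\rho_T$, and*

$$|d_j|+|d_j'|\prec\delta,\qquad d_j''=\nabla\Psi_j(S)\cdot e''+O_\prec(\delta).$$

**Proof:** For $i=0,1,2$ we have $Ee^{(i)}=L_g*S^{(i)}-S^{(i)}=O(g^{\min(s-i,\ell)})$. Lemma 5.1(iii) gives

$$|e^{(i)}-Ee^{(i)}|\prec(Tg^{2i+1})^{-1/2}=g^{s-i}.$$

In particular $|e|+|e'|\prec\delta$. The interval lies in $D_-$ for large $T$, and $p\ge c$ on it. Now differentiate $d_j=\Psi_j(S+e)-\Psi_j(S)$ twice. ∎

## 6 Further Auxiliary Results and Proofs

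We first show that the fitted transition density is close to the true one. For Lipschitz functions put $\|\phi\|=\|\phi\|_1+\|\phi\|_\infty+\|\phi'\|_\infty$, where the last term is an essential supremum.

**Lemma 6.1:** *The density $f^*$ vanishes outside $[-\Lambda,\Lambda]$ for some $\Lambda\prec1$, and $\|f^*-f\|\prec\delta$.*

**Proof:** For $X_{t-1}\in D_+$ let $\varepsilon_t^\circ=\{X_t-m_g(X_{t-1})\}/\sigma_g(X_{t-1})$, and put

$$f^\circ(z)=\frac1T\sum_{X_{t-1}\in D_+}H_b(z-\varepsilon_t^\circ).$$

Let $i\in\{0,1\}$. By Lemmas 5.3 and 5.4, the conditional density of $\varepsilon_t^\circ$ given $X_{t-1}$ has $i$th derivative $f^{(i)}+O_\prec(\delta)$. Also $P(X_0\notin D_+)\le\int\gamma p\prec\delta$, and smoothing $f^{(i)}$ with $H_b$ changes it by $O(b^\ell)$. Lemma 5.1(iii) bounds the fluctuation of $f^{\circ(i)}$ by $O_\prec((Tb^3)^{-1/2})$, and $(Tb^3)^{-1/2}\le\sqrt\lambda$. Hence $f^{\circ(i)}-f^{(i)}\prec\delta$.

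For $X_{t-1}\in D$, Lemma 5.4 gives $|\hat\varepsilon_t-\varepsilon_t^\circ|\prec g\gamma(X_{t-1})$. As $\alpha<1$, all these differences are at most $b$ with probability tending to 1. Since $\gamma=1$ on $D_+\setminus D$,

$$|\hat f^{(i)}(z)-f^{\circ(i)}(z)|\prec\frac1{b^2}\cdot\frac1T\sum_{X_{t-1}\in D_+}\gamma(X_{t-1})1\{|\varepsilon_t^\circ-z|\le2b\}.$$

The summands lie in $[0,1]$ and have mean $O_\prec(b\sqrt\lambda)$, where $b\sqrt\lambda\ge1/T$. By Lemma 5.1(iii), the right side is $O_\prec(\sqrt\lambda/b)$. Thus $\hat f^{(i)}-f^{(i)}\prec\delta$.

Where $\hat f\le0$ we have $f\prec\delta$, and then $f'\prec\delta$ by (5.2). So the same bounds hold for the positive part of $\hat f$. Because $\hat\varepsilon_t\prec1$ for all residuals used, its support lies in an interval $[-\Lambda,\Lambda]$ with $\Lambda\prec1$. As $f$ decays rapidly, its $L^1$ error and the errors of its moments of orders 0, 1 and 2 are $O_\prec(\delta)$. Normalizing and standardizing therefore preserve the bounds. ∎

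Consider now any nonrandom sequence of models (1.1), with functions $\tilde m,\tilde\sigma$, innovation density $\tilde f$ and transition density $\tilde q$. Define $d_1,d_2$ as above, and put $r(u)=\|\tilde q(u,\cdot)-q(u,\cdot)\|$. We call the sequence *close* if the following conditions hold.

(**C1**) $\tilde f$ has mean 0 and variance 1, and each of its moments is bounded in $T$. Also $\|\tilde q(u,\cdot)\|\le C$ and $\int|y|\tilde q(u,y)dy\le(1-c)|u|+C$.

(**C2**) $\int rp\prec\delta$, and $r\prec\delta$ on each fixed compact set.

(**C3**) On $[x-1,x+1]$, each $d_j$ is twice continuously differentiable, with $|d_j|+|d_j'|\prec\delta$ and $d_j''\prec\rho_T$.

(**C4**) The chain is stationary, or it starts at a point $y$ with $|y|\le T$ and $|y-x|>h$.

Lemma 5.1 applies to close models, since (C2) bounds $\tilde q$ below on compact sets.

**Lemma 6.2:** *There are events $\Omega_T$ with $P(\Omega_T)\to1$ such that, for every choice of samples in $\Omega_T$, the bootstrap models of Section 2.1 form a close sequence.*

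**Proof:** Lemma 6.1 bounds the moments of $f^*$. As $\tilde\sigma\ge c$ by Lemma 5.4, it also bounds $\|\tilde q(u,\cdot)\|$. On $D$, the same two lemmas give

$$\int|y|\tilde q(u,y)dy\le E|m(u)+\sigma(u)\varepsilon_1|+o_P(1)\{|m(u)|+\sigma(u)\}$$

uniformly. Off $D$ the integral is at most 1. Thus (A2) and (A3) give (C1).

These lemmas also give $r\prec\delta+g\gamma$ on $D$. Off $D$ we have $r\le C=C\gamma$. Now (C2) follows from Lemma 5.3, because $\gamma\le C\sqrt\lambda$ on compact sets. Lemma 5.5 gives (C3), and (C4) fails with probability $O(h+1/T)$.

Only finitely many random relations $\prec$ have been used. They hold simultaneously, with a factor $T^{\epsilon_T}$ for some $\epsilon_T\to0$, on events of probability tending to 1. ∎

Let $\tilde{\mathcal L}_j$ be the analogue of $\mathcal L_j$ in a close model. Put

$$\tau_j^2=\frac{\sigma^{2j}(x)\operatorname{Var}(\varepsilon_1^j)\|K\|_2^2}{p(x)},\qquad\Delta_j=\sqrt n\int K(w)\{d_j(x+hw)-d_j(x)\}\,dw.$$

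The central step is the following comparison. It does not pass through a normal approximation of the two distribution functions, which would be too crude for large $s$.

**Proposition 6.1:** *For every close sequence and $j=1,2$,*

$$d_K(\tilde{\mathcal L}_j,\mathcal L_j)=\frac{|\Delta_j|}{\sqrt{2\pi}\,\tau_j}+o(\rho_T).$$

To prove it we separate a bias part and a variance part. Put $W(u)=K((x-u)/h)$ and

$$\nu=(\nu_0,\nu_1,\nu_2)=(K_h*S)(x),\qquad Z=\sqrt n\{\hat S_{K,h}(x)-\nu\}.$$

Then $\mathcal L_j$ is the law of $\beta_j+G_j(Z)$, where

$$\beta_j=\sqrt n\{\Psi_j(\nu)-\Psi_j(S(x))\},\qquad G_j(z)=\sqrt n\{\Psi_j(\nu+z/\sqrt n)-\Psi_j(\nu)\}.$$

A tilde marks the same objects for the close model, formed with its stationary density $\tilde p$.

Let $\Sigma=\operatorname{Cov}Z$, $a_j=\nabla\Psi_j(\nu)$ and $\bar\tau_j^2=a_j^\top\Sigma a_j$. By Lemma 5.2,

$$\Sigma=p(x)\|K\|_2^2\,E[v(X_1)v(X_1)^\top\mid X_0=x]+O_\prec(h).$$

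Hence the eigenvalues of $\Sigma$ lie in $[c,C]$. Direct differentiation shows that

$$\nabla\Psi_j(S(x))\cdot v(y)=\frac{\chi_j(y)}{p(x)},\qquad\chi_1(y)=y-m(x),\quad\chi_2=\chi_1^2-\sigma^2(x). \tag{6.1}$$

Since $\nu=S(x)+O(h^2)$, it follows that $\bar\tau_j^2=\tau_j^2+O_\prec(h)$.

**Lemma 6.3:** *For a close sequence, $\|\tilde p-p\|\prec\delta$ and $|\tilde\nu-\nu|\prec\delta$. Let $1\le k\le CN$, and let $F(y_0,\dots,y_{k+1})$ be bounded by 1 and vanish unless $|y_k-x|\le h$. Then the expectations of $F$ under the two stationary chains differ by $O_\prec(h\delta)$, uniformly in $k$ and $F$.*

**Proof:** Start the $\tilde q$-chain from $p$. Each step changes its density by at most $\int rp$ in $L^1$. Lemma 5.1(i), applied after $N$ steps, gives $\|\tilde p-p\|_1\prec\delta$. The identity

$$\tilde p-p=\int(\tilde p-p)(u)\,\tilde q(u,\cdot)\,du+\int p(u)\,(\tilde q-q)(u,\cdot)\,du$$

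then gives $\|\tilde p-p\|\prec\delta$. With (C3) this bounds $\tilde\nu-\nu$.

Replacing one transition at a time shows that the two laws of $(y_0,\dots,y_{k-1})$ differ by at most $\|\tilde p-p\|_1+k\int rp\prec\delta$ in $L^1$. Given these coordinates, the two conditional expectations of $F$ are bounded by $Ch$. They differ by at most

$$Ch\Big\{r(y_{k-1})+\sup_{|u-x|\le h}r(u)\Big\}.$$

Integrate this under the true chain and use (C2). ∎

The next lemma treats the variance part. We use the cumulant bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). If $T$ variables are bounded by $A$ and have a dependency graph of maximal degree $d$, then the $k$th cumulant of their sum is at most

$$2^{k-1}k^{k-2}\,T(d+1)^{k-1}A^k \tag{6.2}$$

in absolute value. For large frequencies we condition on part of the series, an idea familiar from Götze and Hipp (1983).

**Lemma 6.4:** *There is an absolutely continuous function $F_j$ whose derivative differs uniformly by $O_\prec(n^{-1/2})$ from the $\mathcal N(0,\bar\tau_j^2)$ density, such that, uniformly in $y$,*

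$$P\{G_j(Z)\le y\}=F_j(y)+O_\prec(1/T),\qquad P\{\tilde G_j(\tilde Z)\le y\}=F_j(y)+O_\prec(\delta).$$

*Moreover, $d_K(\mathcal L_j,\mathcal N(\beta_j,\bar\tau_j^2))\prec n^{-1/2}$.*

**Proof:** Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of $Z$ and $\tilde Z$. Write $Y_t$ for either chain.

*Step 1: $|\omega|\le\log T$.* Replace $W(Y_t)v(Y_{t+1})$ by

$$\zeta_t=W(Y_t')\,v(Y_{t+1}')\,1\{|Y_{t+1}'|\le\Lambda\}.$$

By (C1), (C3) and Lemma 5.1(ii), a suitable $\Lambda\prec1$ makes the effect negligible. The $\zeta_t$ have a dependency graph of degree at most $2N+2$.

Let $\kappa_k$ be the cumulants of the resulting version of $\omega\cdot Z$ or $\omega\cdot\tilde Z$. By (6.2), $|\kappa_k|\le k!\,T(\Lambda'/\sqrt n)^k$ for all $k\ge2$, with one $\Lambda'\prec1$. The cumulant series therefore converges, and by analyticity its exponential is the characteristic function. The terms with $k\ge4$ sum to $O_\prec(T/n^2)=O_\prec(T^{-3/5})$.

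By (C4), every mixed moment of the $\zeta_t$ of order at most three is $O_\prec(h)$. Indices $t\ge N$ may be treated as stationary, by Lemma 5.1(i). Thus $\kappa_1\prec h/\sqrt n\le T^{-1/2}$.

For $k=2,3$, expand $\kappa_k$ into joint cumulants. Only $O_\prec(T)$ index tuples contribute, and each has diameter at most $CN$. In particular $\kappa_3\prec n^{-1/2}$. The tuples containing an index at most $N$ contribute $O_\prec(h/n)$ in total. For the others, each mixed moment contains a factor $W$ at its largest index. By Lemma 6.3 it differs between the two models by $O_\prec(h\delta)$, and so does the joint cumulant. Hence $\kappa_2$ and $\kappa_3$ differ between the models by $O_\prec(n^{-k/2}Th\delta)=O_\prec(\delta)$. We conclude that

$$\tilde\varphi(\omega)-\varphi(\omega)\prec\delta,\qquad\varphi(\omega)-e^{-\omega^\top\Sigma\omega/2}\prec n^{-1/2}. \tag{6.3}$$

*Step 2: $|\omega|>\log T$.* Let $J=[x+1,x+2]$. On $J$ the polynomial $\omega\cdot v$ has maximal modulus at least $2c|\omega|$ and derivative at most $C|\omega|$. So $|\omega\cdot v|\ge c|\omega|$ on some interval $J'$ from a fixed finite partition of $J$.

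Call an even $t\le T-2$ *good* if $Y_t\in J$ and $Y_{t+2}\in J'$. By Lemma 5.1, there are at least $cT$ good indices outside a negligible event.

Given the variables with even index, those with odd index are independent. Each summand $W(Y_t)v(Y_{t+1})$ involves exactly one of them. For good $t$ we have $W(Y_t)=0$, so $Y_{t+1}$ enters the phase only through $zW(Y_{t+1})$, where $z=\omega\cdot v(Y_{t+2})/\sqrt n$. The conditional density of $Y_{t+1}$ is at least $c$ on $[x-1,x+1]$, by the upper and lower bounds on the transition density.

Let $\psi$ be the conditional mean of $e^{izW(Y_{t+1})}$. Write $|\psi|^2$ using an independent copy of $Y_{t+1}$, and restrict the copy to the set where $W=0$. This gives

$$1-|\psi|^2\ge ch\int_{-1}^1\{1-\cos(zK(w))\}\,dw\ge ch\min(1,z^2).$$

The last inequality holds for bounded $z$ by Taylor's formula and continuity. For large $z$ it follows from the Riemann–Lebesgue lemma on an interval where $K'\ne0$.

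Multiplying over the good indices bounds the conditional characteristic function by $\exp\{-c\min(n,|\omega|^2)\}$. Hence $\varphi$ and $\tilde\varphi$ are uniformly negligible for $|\omega|>\log T$.

*Step 3: inversion.* Add an independent $\mathcal N(0,T^{-2}I_3)$ vector to $Z$ and $\tilde Z$, obtaining $Z^\sharp$ and $\tilde Z^\sharp$. By Fourier inversion and Steps 1 and 2, their densities differ uniformly by $O_\prec(\delta)$. The density of $Z^\sharp$ differs uniformly from that of $\mathcal N(0,\Sigma)$ by $O_\prec(n^{-1/2})$.

By Lemma 5.1(iii) and the bound on $\kappa_1$, there is a cube $\mathcal Q=[-\Lambda,\Lambda]^3$, with $\log T\le\Lambda\prec1$, that contains all four vectors outside a negligible event. The normal density is negligible off $\mathcal Q$. Define

$$F_j(y)=P\{Z^\sharp\in\mathcal Q,\ G_j(Z^\sharp)\le y\}.$$

On $\mathcal Q$ we have $G_j(z)=a_j\cdot z+O_\prec(n^{-1/2})$. Moreover, $G_j$ is affine in the coordinate $z_j$, with slope

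$$(\nu_0+z_0/\sqrt n)^{-1}=\nu_0^{-1}+O_\prec(n^{-1/2}),$$

while $a_j\cdot z$ has slope $\nu_0^{-1}$. Substitute $y=G_j(z)$ for $z_j$ and integrate over the other two coordinates, which range over an area $O_\prec(1)$. As the normal density is Lipschitz, the result differs from the density of $a_j\cdot\mathcal N(0,\Sigma)$ by $O_\prec(n^{-1/2})$. This is the claim on $F_j'$. In particular, $F_j'$ is bounded.

The formula $G_j(z)=\int_0^1\nabla\Psi_j(\nu+tz/\sqrt n)\cdot z\,dt$ and Lemma 6.3 give $\tilde G_j-G_j\prec\delta$ on $\mathcal Q$. Also $G_j$ has bounded gradient there. Outside negligible events, therefore,

$$G_j(Z)-G_j(Z^\sharp)\prec1/T,\qquad\tilde G_j(\tilde Z)-G_j(\tilde Z^\sharp)\prec\delta.$$

The laws of $Z^\sharp$ and $\tilde Z^\sharp$ differ by $O_\prec(\delta)$ on subsets of $\mathcal Q$. Since $F_j'$ is bounded, both expansions follow. For the last assertion, integrate the bound on $F_j'$ over a centered interval of length $O_\prec(1)$ containing $G_j(\mathcal Q)$. ∎

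We turn to the bias part.

**Lemma 6.5:** *For a close sequence, $\tilde\beta_j-\beta_j=\Delta_j+O_\prec(\delta)$ and $\Delta_j\prec\rho_T$.*

**Proof:** Let $Q(du)=K_h(x-u)p(u)\,du/\nu_0$. Then

$$\beta_1=\sqrt n\int\{m-m(x)\}dQ,\qquad\beta_2=\sqrt n\Big[\int\{\sigma^2-\sigma^2(x)\}dQ+\operatorname{Var}_Q(m)\Big],$$

and likewise with tildes. By Lemma 6.3, $\tilde Q-Q$ has density $K_h(x-\cdot)$ times a function whose supremum and Lipschitz constant are $O_\prec(\delta)$. The symmetry of $K$ therefore gives

$$\int\{\phi-\phi(x)\}\,d(\tilde Q-Q)\prec h^2\delta$$

whenever $\phi'$ and $\phi''$ are bounded near $x$. By (C3) this applies to $\tilde m$ and $\tilde\sigma^2$.

On $[x-h,x+h]$ we have $m-m(x)=O(h)$ and $\tilde m-\tilde m(x)=m-m(x)+O_\prec(h\delta)$. Hence $\operatorname{Var}_{\tilde Q}(\tilde m)-\operatorname{Var}_Q(m)\prec h^2\delta$. As $\sqrt n\,h^2\to B$,

$$\tilde\beta_j-\beta_j=\sqrt n\int\{d_j-d_j(x)\}dQ+O_\prec(\delta).$$

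On the same interval, $p/\nu_0=1+O(h)$ and $d_j-d_j(x)\prec h\delta$. Replacing $dQ$ by $K_h(x-u)du$ thus costs $O_\prec(\delta)$, which proves the first claim.

Finally, Taylor's formula gives

$$\Delta_j=\sqrt n\,h^2\int_{-1}^1\bar K(w)\,d_j''(x+hw)\,dw,\qquad\bar K(w)=\int_{|w|}^1(y-|w|)K(y)\,dy, \tag{6.4}$$

where $\int_{-1}^1\bar K=c_K/2$. So $\Delta_j\prec\rho_T$ by (C3). ∎

**Proof of Proposition 6.1:** By Lemmas 6.4 and 6.5,

$$d_K(\tilde{\mathcal L}_j,\mathcal L_j)=\sup_y|F_j(y)-F_j(y-\Delta_j)|+O_\prec(\delta).$$

The bound on $F_j'$ and $\bar\tau_j=\tau_j+O_\prec(h)$ show that the supremum equals

$$|\Delta_j|\big\{(\sqrt{2\pi}\,\tau_j)^{-1}+O_\prec(h+\rho_T)\big\}.$$

All remainders are $o(\rho_T)$, by (5.1) and $\Delta_j\prec\rho_T$. ∎

**Proof of Theorem 1:** Proposition 6.1 holds along every choice of samples in $\Omega_T$. By Lemma 6.2 it therefore holds for the bootstrap with remainder $o_P(\rho_T)$. By (6.4) and Lemma 5.5,

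$$\Delta_j=\sqrt n\,h^2\int_{-1}^1\bar K(w)\,\nabla\Psi_j(S(x))\cdot e''(x+hw)\,dw+o_P(\rho_T).$$

The main term has expectation $O(\rho_T)$. By (6.1), its centered part is

$$\frac{\sqrt n\,h^2\rho_T}{p(x)}\cdot\frac1{\sqrt{Tg}}\sum_t\{\phi(X_t,X_{t+1})-E\phi\},\qquad\phi(u,y)=\chi_j(y)\int_{-1}^1\bar K(w)L''\Big(\frac{x+hw-u}g\Big)dw.$$

Since $h/g\to0$,

$$g^{-1}E\phi^2=(c_K/2)^2\,\|L''\|_2^2\,p(x)\sigma^{2j}(x)\operatorname{Var}(\varepsilon_1^j)+o(1).$$

Lemma 5.2 with $a=2g$ now yields

$$\frac{\Delta_j}{\rho_T\tau_j}=\frac{Bc_K\|L''\|_2}{2\|K\|_2}(\xi_{j,T}+c_{j,T})+o_P(1),$$

with $\xi_{j,T}$ and $c_{j,T}$ as claimed. Every step holds along arbitrary sequences in $\Theta(s,M)$, which gives the uniform statement. ∎

**Proof of Theorem 2:** We use a two point argument of the kind standard for derivative estimation, cf. Stone (1980). Let $g,b,\ell$ be any values allowed by (B2) and (B3). Take a smooth $\psi\ge0$ supported in $[-1,1]$, with $\psi(w)=w^2$ near 0. Add

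$$\psi_T(u)=a\,g^s\psi((u-x)/g)$$

to $m$ if $j=1$, and to $\sigma$ if $j=2$. For small fixed $a>0$ and large $T$, the new pair belongs to $\Theta(s,M+1)$.

The new stationary models form a close sequence. Indeed, $r\le Cg^s$, and the $i$th derivatives of $d_1,d_2$ are $O(g^{s-i})$ for $i\le2$. Because $h=o(g)$, we have $\Delta_1\sim aBc_K\rho_T$ in the first case and $\Delta_2\sim2\sigma(x)aBc_K\rho_T$ in the second. By Proposition 6.1, the two target laws are at distance at least $2c\rho_T$, for some $c=c(a)>0$.

By (A1) and Taylor's formula, the Kullback–Leibler divergence between the two transition densities at $u$ is at most $C\psi_T^2(u)$. If both chains start from $p$, the divergence between the path laws is therefore at most $CTa^2g^{2s+1}=Ca^2$. The actual initial laws differ by $o(1)$, by Lemma 6.3. By Pinsker's inequality, for small $a$ and large $T$ the two probabilities of any event differ by at most $1/2$.

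The events that $\hat{\mathcal L}$ is at distance less than $c\rho_T$ from the one target and from the other are disjoint. So the two error probabilities sum to at least $1/2$. ∎

**Proof of Theorem 3:** Since $s>11/3$, we have $\rho_T\le CT^{-c}h$. Write $W_t=W(X_t)$ and $\bar m=\Psi_1(\nu)=m(x)+O(h^2)$.

We first sharpen the variance. We have $a_1\cdot Z=(\nu_0\sqrt n)^{-1}\sum_ty_t$, where $y_t=W_t(X_{t+1}-\bar m)$ is centered. By the symmetry of $K$,

$$Ey_0^2=h\{\sigma^2(x)p(x)\|K\|_2^2+O(h^2)\}.$$

For $t\ge1$ we have $Ey_0y_t=E[y_0W_t\{m(X_t)-\bar m\}]\prec h^3$, and this covariance is negligible for $t>N+1$. Thus $\bar\tau_1^2=\tau_1^2+O_\prec(h^2)$. Lemma 6.4 gives

$$d_K(\mathcal L_1,\mathcal N(\beta_1,\tau_1^2))=o(h). \tag{6.5}$$

Under either fixed design scheme, the statistic is conditionally a sum of independent variables. Its mean and variance are

$$\beta^\circ=\sqrt n\,\frac{\sum_tW_t\{\tilde m(X_t)-\tilde m(x)\}}{\sum_tW_t},\qquad\frac{n\sum_tW_t^2V_t}{(\sum_tW_t)^2}.$$

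Here $V_t=\tilde\sigma^2(X_t)$ for the regression bootstrap and $V_t=\{X_{t+1}-\hat m_h(X_t)\}^2$ for the wild bootstrap.

Lemma 5.1(iii) gives $\hat S_{K,h}-S\prec h^2$, and hence $\hat m_h-m\prec h^2$, on $[x-h,x+h]$. With Lemma 5.5, we may thus replace $V_t$ by $\sigma^2(X_t)$ or $\sigma^2(X_t)\varepsilon_{t+1}^2$ at a cost $O_\prec(h^2+\delta)$. Another application of Lemma 5.1(iii) shows that the variance is $\tau_1^2+O_\prec(h^2+\delta)$. The sum of the third absolute central moments is $O_\prec(n^{-1/2})$. By the Berry–Esseen theorem,

$$d_K(\mathcal L^\circ,\mathcal N(\beta^\circ,\tau_1^2))=o_P(h). \tag{6.6}$$

It remains to compare the means:

$$\beta^\circ-\beta_1=\sqrt n\,\frac{\sum_tW_t\{m(X_t)-\bar m\}}{\sum_tW_t}+\sqrt n\,\frac{\sum_tW_t\{d_1(X_t)-d_1(x)\}}{\sum_tW_t}.$$

By Lemma 5.2 and the symmetry of $K$, $n^{-1/2}\sum_tW_t(X_t-x)=O_P(1)$. Taylor's formula and Lemma 5.5 then bound the second term by $O_\prec(\rho_T)=o_P(h)$.

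For the first term, apply Lemma 5.2 to the bounded, centered function $W(u)\{m(u)-\bar m\}/h$. This gives

$$h^{-1}(\beta^\circ-\beta_1)\Rightarrow\mathcal N\Big(0,\ \frac{m'(x)^2}{p(x)}\int w^2K^2(w)\,dw\Big).$$

Two normal laws with variance $\tau_1^2$, whose means differ by $u\to0$, have Kolmogorov distance $(1+o(1))|u|/(\sqrt{2\pi}\,\tau_1)$. With (6.5) and (6.6), this proves the theorem. ∎
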